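# Sum-of-squares lower bounds for sparse non-negative matrix completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative matrix completion has a convex formulation in which the trace norm is replaced by its completely positive analogue. The separation problem for this formulation is NP-hard, and the standard tractable substitute is the sum-of-squares hierarchy. We show that, on sparsely sampled noise, the hierarchy gains asymptotically nothing over the trace norm until its degree is nearly linear in the dimension. Consider an $n\times m$ matrix of bounded aspect ratio with i.i.d. bounded symmetric entries, sampled at random with $d$ observations per column on average, where $\log n\ll d\le n^{o(1)}$. Requiring non-negative singular vectors divides its norm by at least $\sqrt2-o(1)$. Yet the hierarchy at degree $n/d^{O(1/\varepsilon)}$ cannot certify even a relative decrease of $\varepsilon$. When such noise is added to a matrix with small non-negative factors and a sufficiently large constant offset, the relaxed completion problem has nearly the same optimal value and residuals as trace norm regularization. The proof is a deterministic construction on locally sparse graphs.

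## 1 Introduction

Non-negative factors are a common structural assumption in collaborative filtering. Xin and Jaakkola [19] showed how to impose this assumption without losing convexity: in the semidefinite form of trace norm regularization, the positive semidefinite cone is replaced by the completely positive cone. The dual variable is a sparse matrix $Q$ of residuals. The trace norm requires $a^TQb\le\lambda$ for all unit vectors $a,b$, whereas the new formulation requires this only for non-negative ones. It can therefore leave more of the noise unfitted at the same level of regularization.

The price is computational. Maximizing $a^TQb$ over non-negative unit vectors is NP-hard [9, 4], and [19] uses a local search that cannot confirm dual feasibility. The systematic alternative is the sum-of-squares (SOS) hierarchy [12, 15], which Fawzi and Parrilo [7] developed for this norm. We ask how high its degree must be before it recovers any of the advantage on ordinary, randomly sampled noise.

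Earlier work on this question concerns dense matrices. For a symmetric Gaussian matrix with top eigenvalue $2$, Montanari and Richard [14] showed that the non-negative optimum tends to $\sqrt2$. Bandeira, Kunisky and Wein [1] proved that the degree two relaxation still has value $2$, and asked for lower bounds at higher degrees (their Question 5). For the related Boolean problems, lower bounds matching the spectral value are known at degree four on random regular graphs [13] and at degree $n^\delta$, for a small $\delta>0$, on dense Gaussian matrices [8].

Nearly linear degree has been reached for constraint satisfaction problems that support pairwise independent distributions [5, 3, 10]. These results do not directly apply here. Our objective is quadratic, so all of its value comes from pairwise correlations, and these must be as strong as the spectrum allows.

We resolve the sparse rectangular version of the question, with the sharp constant and at nearly linear degree. Suppose the aspect ratio is bounded, the noise is i.i.d., bounded and symmetric, and the mean number $d$ of observations per column satisfies $\log n\ll d\le n^{o(1)}$. With high probability, the true non-negative optimum is at most $(1+o(1))\|Q\|/\sqrt2$, while the relaxation of degree $n/d^{O(1/\varepsilon)}$ has value at least $(1-\varepsilon)\|Q\|$ (Theorem 5.2). For $d=\log^2n$, this degree is $n/\mathrm{polylog}(n)$. We also extend the conclusion to the completion problem itself, for ratings with a sufficiently large constant offset (Theorem 5.3).

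The main step is Theorem 4.2, which realizes prescribed weak correlations on any locally sparse bipartite graph. Each vertex holds several rare binary events, arranged in layers. An event is correlated with pairwise independent messages from the preceding layer. Adding up the layers preserves non-negativity and reaches the spectral value.

The use of pairwise independence, closures and local orthogonalization comes from [5, 3, 10]. Sums over non-backtracking paths are familiar from degree two relaxations (e.g., [6]). The new ingredients are the layered distribution and a positivity proof that tolerates correlations between neighbors.

## 2 Convex non-negative completion and its relaxations

Let $Y$ be an $n\times m$ matrix observed on a set $D$ of entries. With the squared loss, the problem of [19] is to minimize

$$\frac12\sum_{(u,i)\in D}(Y_{ui}-W_{ui})^2+\lambda\|W\|_+ . \tag{1}$$

Here $\|W\|_+$ is the minimum of $\sum_l\|a^l\|\|b^l\|$ over decompositions $W=\sum_l a^l(b^l)^T$ with $a^l,b^l\ge0$. The dual constraint is $\sigma_+(Q)\le\lambda$, where

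$$\sigma_+(Q)=\max\{a^TQb:\ a,b\ge0,\ \|a\|=\|b\|=1\}.$$

For $k\ge2$, a *pseudo-expectation of degree $k$* is a linear functional $\tilde E$ on polynomials of degree at most $k$ in $(a,b)$ such that

$$\tilde E1=1,\qquad \tilde E[hf^2]\ge0,\qquad \tilde E[(\|a\|^2-1)f]=\tilde E[(\|b\|^2-1)f]=0. \tag{2}$$

These conditions range over all monomials $h$ and polynomials $f$ allowed by the degree bound. In particular, all products of the non-negativity constraints are included. Define

$$\sigma_k(Q)=\max_{\tilde E}\tilde E[a^TQb],\qquad \|W\|_{(k)}=\inf\{t\ge0:\ W=t\,\tilde E[ab^T]\text{ for some }\tilde E\}.$$

The function $\|\cdot\|_{(k)}$ is convex and positively homogeneous. Writing $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the trace norm, we have

$$\sigma_+(Q)\le\sigma_k(Q)\le\|Q\|,\qquad \|W\|_*\le\|W\|_{(k)}\le\|W\|_+ .$$

We will obtain pseudo-expectations from a more flexible object. Let $x$ be a vector whose coordinates take finitely many values. A *pseudo-distribution of order $\ell$* is a linear functional $\tilde E$ on the span of all functions of at most $2\ell$ coordinates. It must satisfy $\tilde E1=1$, and $\tilde Ef^2\ge0$ whenever $f$ is a sum of functions of at most $\ell$ coordinates. Its restriction to any $\ell$ coordinates is a probability distribution.

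## 3 A layered construction

There are three tasks. We need a distribution at each vertex with the right correlations, a rule for joining these distributions on small parts of the graph, and a proof that the result is globally positive. This section covers the first two.

### 3.1 The local distribution

The next lemma provides a state $s$, inputs $I_j$ and outputs $O_j$. The outputs nearly copy the state, but none of them returns information about the corresponding input. For uncorrelated inputs, Bessel's inequality forces $\sum_j\mathrm{corr}(s,I_j)^2\le1$, and the lemma comes arbitrarily close to this limit.

**Lemma 3.1.** *For every $\varepsilon\in(0,1)$ there is $p_0>0$ with the following property. Let $0<p\le p_0$, and let finitely many numbers $\rho_j$ satisfy $|\rho_j|\le p/2$ and $\sum_j\rho_j^2\le1-\varepsilon$. Then there are Bernoulli$(p)$ variables $s,I_j,O_j$ such that*

1. *the inputs $I_j$ are pairwise independent;*
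2. *$I_j$ and $O_j$ are independent for each $j$;*
3. *$\mathrm{corr}(s,I_j)=\rho_j$ and $\mathrm{corr}(s,O_j)=1-p$.*

*Proof.* Two Bernoulli variables are independent exactly when they are uncorrelated. Replacing a variable, with some probability, by a fresh Bernoulli$(p)$ variable shrinks its correlations by any desired factor. In constructing the inputs we may therefore increase each $|\rho_j|$ and add dummy inputs. Below, $o(1)$ refers to $p\to0$ and is uniform in $\rho$.

Put $h=\lceil p^{-3/2}\rceil$. Sort the non-negative $\rho_j$ by decreasing magnitude, cut them into blocks of size $h$, and pad the last block. Replace all values in a block by its first value. Do the same for the negative $\rho_j$. Apart from the first block of each sign, every new block is dominated in magnitude by the preceding original block. Thus the sum of squares increases by at most $hp^2=o(1)$.

Let $\bar\rho_l$ be the value in block $l$, and set

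$$r_l=\sqrt h\,\bar\rho_l,\qquad v=hp(1-p),\qquad \alpha_l=\sqrt{1-r_l^2-1/(4v)}.$$

Then $\sum_lr_l^2\le1-\varepsilon+o(1)$ and $\alpha_l=1-o(1)$.

We next construct bounded variables with prescribed correlations, by a device in the spirit of Krivine [11]. Fix $\vartheta>0$ with $\sinh(\vartheta)/\vartheta\le1+\varepsilon/2$, and let

$$f(g)=\frac{\sin(\sqrt\vartheta\,g)}{\sqrt{e^{-\vartheta}\sinh\vartheta}}.$$

For standard normal variables $g,g'$ with correlation $c$, we have $Ef(g)=0$ and $Ef(g)f(g')=\sinh(\vartheta c)/\sinh\vartheta$. For $l\ne l'$, define $c_{ll'}$ by

$$\frac{\sinh(\vartheta c_{ll'})}{\sinh\vartheta}=-\frac{r_lr_{l'}}{\alpha_l\alpha_{l'}}.$$

These off-diagonal entries have Frobenius norm at most $(1+\varepsilon/2)\sum_lr_l^2/\alpha_l^2$, which is less than $1$ for small $p$. Hence they are the correlations of a vector $(g_l)$ of standard normal variables.

Draw $s$ independently of this vector, and put

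$$y_l=hp+h\bar\rho_l(s-p)+\sqrt v\,\alpha_lf(g_l).$$

The $y_l$ are uncorrelated, with mean $hp$ and variance $v-1/4$. Also $|y_l-hp|\le hp/2+O_\varepsilon(\sqrt{hp})$, so $y_l\in[2,h-2]$ for small $p$.

Round the $y_l$ independently as follows. If $y_l=j+t$ with $j$ an integer and $|t|\le1/2$, take $Z_l=j\pm1$ with probabilities $(t\pm1/2)^2/2$, and $Z_l=j$ otherwise. The conditional mean is $y_l$ and the conditional variance is $1/4$. The $Z_l$ are therefore uncorrelated and have the mean and variance of a Binomial$(h,p)$ variable.

In block $l$, set a uniformly random subset of $Z_l$ inputs to one. The inputs are then pairwise independent Bernoulli$(p)$ variables, and each input in block $l$ has correlation $\bar\rho_l$ with $s$. Shrink these correlations to $\rho_j$.

Finally, $P(s=1\mid I_j)=p+\rho_j(I_j-p)$. Conditionally on $I_j$, couple $s$ maximally with a Bernoulli$(p)$ variable $O_j$, and draw $O_j$ from its conditional law given $(s,I_j)$. Then $O_j$ is independent of $I_j$, and $P(O_j\ne s)=2|\rho_j|p(1-p)$. Thus $\mathrm{corr}(s,O_j)=1-|\rho_j|$, which we shrink to $1-p$. ∎

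### 3.2 Joining the local distributions

Let $H$ be a finite bipartite graph, and call its sides even and odd. Fix an integer $T\ge2$, and put

$$L=2T-1,\qquad \eta=\frac1{100L}.$$

Suppose that each vertex $v$ has parameters $\rho_{vu}$, indexed by its neighbors $u$, that satisfy Lemma 3.1 with a common $p$.

**Nodes and wires.** A *node* is a pair $z=(v,t)$, where $0\le t\le L$ and $t$ has the parity of $v$. It lies *over* $v$ and has *level* $t$. There are $T$ nodes over each vertex, and the highest is its *top node*. For each edge $uv$ and each node $(v,t)$ with $t<L$, a *wire* runs along $uv$ from its tail $(v,t)$ to its head $(u,t+1)$.

Every node has a binary state $s_z$, and every wire has a binary value. The variables that *belong* to a node are its state and its outgoing wires.

For $z=(v,t)$, let $\nu_z$ be the law from Lemma 3.1 with parameters $(\rho_{vu})_u$. Here $I_u$ and $O_u$ are the incoming and outgoing wires along $uv$, and nonexistent wires are omitted. For a set $\mathcal N$ of nodes, define

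$$\nu_{\mathcal N}=\frac{\prod_{z\in\mathcal N}\nu_z}{\prod_{w}\pi(w)}, \tag{3}$$

where $\pi$ is the Bernoulli$(p)$ mass function and $w$ ranges over wires with both ends in $\mathcal N$. This is a non-negative measure on the states of $\mathcal N$ and the wires touching $\mathcal N$.

Call $z\in\mathcal N$ *removable* if the wires joining it to the rest of $\mathcal N$ either all run along one edge, or consist of at most two inputs of $z$. In both cases these wires are independent under $\nu_z$. Summing (3) over the other arguments of $\nu_z$ therefore gives $\nu_{\mathcal N\setminus\{z\}}$.

**Cones.** The *cone* of a node is

$$P(v,t)=\{(u,t'):\ t'+\mathrm{dist}(u,v)\le t\}.$$

If a cone contains the head of a wire, it also contains the tail. For a set $B$ of nodes, $P(B)$ is the union of their cones. For a set $A$ of vertices, $P(A)$ is the union of the cones of their top nodes. By parity,

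$$P(A)=\{(u,t):\ t+\mathrm{dist}(u,A)\le L\}.$$

We write $\mathcal F(B)$ and $\mathcal F(A)$ for the spaces of functions of the variables belonging to $P(B)$ and $P(A)$.

**Closed sets.** Let $e(U)$ count the edges inside a vertex set $U$. We say that $H$ is *$(\eta,R)$-sparse* if

$$e(U)\le(1+\eta)(|U|-1)\qquad\text{whenever }1\le|U|\le R.$$

Assume this through the end of Section 4, with $R\ge8L$. In the manner of [16], call a vertex set $A$ *closed* if $|A|\le R/2$ and

$$e(A\cup X)-e(A)\le(1+2\eta)|X| \tag{4}$$

for all $X$ disjoint from $A$ with $|X|\le R/2$.

**Lemma 3.2.**

*(a) Every vertex set $S$ with $|S|\le\eta R/4$ lies in a closed set of size at most $2|S|/\eta$.*

*(b) If $A$ is closed and $1\le\mathrm{dist}(v,A)\le2L$, then exactly one neighbor of $v$ is at least as close to $A$ as $v$ is.*

*(c) The empty set, single vertices, adjacent pairs, and pairs at distance at least $2/\eta$ are closed.*

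*Proof.* (a) Minimize $\delta(U)=(1+2\eta)|U|-e(U)$ over supersets of $S$ of size at most $R$. A minimizer $A$ satisfies $\eta|A|\le\delta(A)\le\delta(S)\le2|S|$. Thus $|A|\le R/2$, and minimality gives (4).

(b) Fix a breadth-first forest rooted at $A$. Suppose that $v$ has such a neighbor $u$ other than its parent. Let $X$ consist of the vertices outside $A$ on the forest paths from $u$ and $v$ to $A$. Then $|X|\le4L$. The parent edges together with $uv$ give $|X|+1$ new edges, contradicting (4).

(c) The first three cases follow directly from sparsity. For a distant pair $A$, sparsity gives $e(A\cup X)\le(1+\eta)(|X|+1)$, which implies (4) when $|X|\ge1+1/\eta$. For smaller $X$, the two vertices lie in different components of the induced graph. Summing over components gives $e(A\cup X)\le(1+\eta)|X|$. ∎

By (b), the vertices within distance $2L$ of a closed set form trees hanging from that set. This has the following consequence for cones.

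**Lemma 3.3.** *Let $A$ be closed, and let $z=(v,t)$ be a node whose cone meets $P(A)$. Then $\mathrm{dist}(v,A)\le2L$. Let $\bar z$ be the top node over the vertex $\bar v$ of $A$ nearest to $v$. There is a node $z^\downarrow\in P(\bar z)$ such that*

$$P(z)\cap P(A)\subseteq P(z^\downarrow).$$

*If $z\in P(A)$, then $z^\downarrow=z$. Otherwise $z^\downarrow$ has lower level than $z$.*

*Proof.* The distance bound is immediate. Write $r=\mathrm{dist}(v,A)$ and $\bar z=(\bar v,L')$. If $z\in P(A)$, parity gives $t+r\le L'$, and we take $z^\downarrow=z$.

Otherwise $j=(t+r-L')/2$ is an integer in $[1,r]$. Let $w$ be the vertex $j$ steps from $v$ toward $\bar v$. Take $(u,t')\in P(z)\cap P(A)$. A shortest path from $v$ to $u$ stays within distance $2L$ of $A$.

If this path visits $w$, then $t'+\mathrm{dist}(u,w)\le t-j$. If it does not, it stays in the subtree below $w$. In that case $\mathrm{dist}(u,A)=\mathrm{dist}(u,\bar v)=\mathrm{dist}(u,w)+r-j$, so

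$$t'+\mathrm{dist}(u,w)\le L'-r+j=t-j.$$

Thus $z^\downarrow=(w,t-j)$ is a node whose cone contains the intersection. It lies in $P(\bar z)$ because $(t-j)+(r-j)=L'$. ∎

## 4 Consistency and positivity

Give a set $B$ of nodes the *weight*

$$\Big(|B|,\ \sum_{(v,t)\in B}t\Big),$$

and order weights lexicographically. The central fact is that conditioning on the cones of a closed set strictly lowers the weight of any node set not already contained in them. The second component of the weight is needed because a single outside node can be correlated with the closed set. Conditioning then replaces it by a single node of lower level.

**Lemma 4.1.** *Let $A\subseteq C$ be closed.*

*(a) The marginal of $\nu_{P(C)}$ on the variables belonging to $P(A)$ is $\nu_{P(A)}$. In particular, both are probability measures.*

*(b) Let $B$ be a set of nodes over $C$ with $B\not\subseteq P(A)$, and let $g\in\mathcal F(B)$. There are $B'\subseteq P(A)$, of smaller weight than $B$, and $g'\in\mathcal F(B')$ such that*

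$$\nu_{P(C)}(fg)=\nu_{P(A)}(fg')\qquad\text{for all }f\in\mathcal F(A).$$

*Proof.* For part (a), take $B=\emptyset$ in what follows. Put $\mathcal U=P(A)\cup P(B)$. Starting from $P(C)$, delete removable nodes outside $\mathcal U$ until none is left. Let $\mathcal R$ be the set of surviving nodes outside $\mathcal U$. The resulting marginal is $\nu_{\mathcal U\cup\mathcal R}$. No node of $\mathcal R$ lies over $A$.

Call a wire *live* if both ends are in $\mathcal U\cup\mathcal R$ and at least one is in $\mathcal R$. The head of a live wire must be in $\mathcal R$. Since no node of $\mathcal R$ is removable, each has live wires along at least two edges, and each has either a live output or at least three live inputs. Following live outputs from any node of $\mathcal R$, we reach a node with at least three live inputs within $L$ steps.

**An auxiliary graph.** Let $G$ be the subgraph of $H$ formed by the following edges and paths.

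1. Take every edge that carries a live wire.
2. For every live wire with tail $(u,t)\in\mathcal U$, take a shortest path from $u$ to $A$ if the tail is in $P(A)$. Otherwise take a shortest path from $u$ to the vertex under a node of $B$ whose cone contains the tail.
3. For every node of $B\cup\mathcal R$ over a vertex within distance $2L$ of $A$, take the shortest path from that vertex to $A$.

A path of type 2 has length at most $L$. If it is nontrivial and its next vertex is $u'$, then $(u',t+1)\in\mathcal U$. Its first edge therefore differs from the edge carrying the live wire. If the tail is outside $P(A)$, the path avoids $A$, since meeting $A$ would give $t+\mathrm{dist}(u,A)\le L$.

It follows that every vertex of $G$ has degree at least two, unless it is in $A$ or lies under a node of $B$. All vertices of $G$ are within distance $2L$ of $C$. If any were outside $C$, a farthest one would have degree at most one by Lemma 3.2(b). Hence all vertices of $G$ lie in $C$.

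**Counting attachments.** Call a component $X$ of $G-A$ *active* if a node of $\mathcal R$ lies over it. For an active component, let $\beta$ be the number of nodes of $B$ over $X$, and let $j$ be the number of edges of $G$ between $X$ and $A$. We claim that

$$j<\beta. \tag{5}$$

Put $\tau=\sum_{v\in X}\max(\deg_Gv-2,0)$. Following live outputs shows that $\tau\ge1$. Call a vertex of $X$ *special* if it has degree at least three or lies under a node of $B$. There are at most $\tau+\beta$ special vertices, and all other vertices of $X$ have degree two.

Every vertex of $X$ can reach a special vertex inside $X$ in at most $3L$ steps. Indeed, we can go back along its path of type 2 or 3, if any, and then follow live wires upward. An edge leaving a special vertex thus accounts for at most $3L$ nonspecial vertices, and

$$|X|\le\sum_{v\text{ special}}(1+3L\deg_Gv)\le10L(\tau+\beta).$$

Let $|X|+\Delta$ be the number of edges of $G$ touching $X$. Closedness of $A$, the degree sum over $X$, and connectedness of $X$ give, respectively,

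$$\Delta\le2\eta|X|\le\frac{\tau+\beta}5,\qquad \tau-\beta+j\le2\Delta,\qquad j\le\Delta+1.$$

Suppose that $\beta\le j$. The second inequality gives $1\le\tau\le2\Delta$, so the integer $\Delta$ is at least one. The third gives $\beta\le2\Delta$. The first then gives $\Delta\le4\Delta/5$, a contradiction. This proves (5).

When $B=\emptyset$, (5) excludes active components, so $\mathcal R=\emptyset$. This proves the marginal identity in (a). Taking $A=\emptyset$ gives total mass one.

**Reducing the weight.** By (3), $\nu_{\mathcal U\cup\mathcal R}=\nu_{P(A)}\Psi$, where $\Psi$ involves only variables belonging to $P(B\cup\mathcal R)$. Sum $g\Psi$ over those variables of $\nu_{\mathcal U\cup\mathcal R}$ that do not belong to $P(A)$. The resulting function $g'$ satisfies the identity in (b), and it depends only on variables belonging to

$$P(A)\cap P(B\cup\mathcal R). \tag{6}$$

Form $B'$ as follows. For each active component, include the top nodes over the vertices of $A$ attached to it in $G$. For each $z\in B$ not over an active component, include $z^\downarrow$ if the cone of $z$ meets $P(A)$.

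By Lemma 3.3 and the paths of type 3, $P(B')$ contains (6). If there is an active component, (5) gives $|B'|<|B|$. Otherwise each node of $B$ is kept, dropped or lowered, and at least one is dropped or lowered. In either case the weight decreases. ∎

**Theorem 4.2.** *Let $0<\varepsilon<1/2$, $T=\lceil8/\varepsilon\rceil$ and $\eta=1/(100(2T-1))$. There is $c=c(\varepsilon)>0$ with the following property. Let $H$ be an $(\eta,R)$-sparse bipartite graph, and let $0<\kappa\le c$. For each ordered pair of adjacent vertices, let $\gamma_{uv}$ be a real number such that*

$$|\gamma_{uv}|\le c\kappa,\qquad \sum_v\gamma_{uv}^2\le1-\varepsilon\quad\text{for every }u.$$

*Then, for every integer $2\le\ell\le\eta^3R/48$, there is a pseudo-distribution of order $\ell$ on vectors with coordinates $0\le x_v\le T/\sqrt\kappa$ such that*

$$\tilde Ex_v=\sqrt\kappa,\qquad \tilde Ex_v^2=1,\qquad \tilde Ex_ux_v=\kappa+\gamma_{uv}+\gamma_{vu}\quad\text{for every edge }uv. \tag{7}$$

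*Any two coordinates at distance at least $2/\eta$ are independent.*

*Proof.* Let $T_u\in\{T-1,T\}$ be the number of nodes of positive level over $u$. Set

$$p=\frac{\kappa}{T-(T-1)\kappa},\qquad \rho_{uv}=\frac{T\gamma_{uv}}{T_u(1-p)(1-\kappa)},\qquad x_v=\frac{\sqrt\kappa}{Tp}\sum_ts_{(v,t)}.$$

Then $\kappa/T\le p\le\kappa$, which gives the stated range of $x_v$. For small enough $c$, we have $|\rho_{uv}|\le p/2$ and $\sum_v\rho_{uv}^2\le1-\varepsilon/2$, and Lemma 3.1 applies with $\varepsilon/2$.

**Definition.** Consider a multilinear monomial in the binary variables. If it lies in $\mathcal F(C)$ for a closed set $C$ of size at most $\eta R/8$, define its value under $\tilde E$ to be its expectation under $\nu_{P(C)}$. Two such sets lie in a common closed set by Lemma 3.2(a), so Lemma 4.1(a) shows that the value does not depend on $C$. Extend $\tilde E$ linearly.

Call a closed set of size at most $2\ell/\eta$ a *patch*. Every set of at most $\ell$ nodes lies over a patch. Moreover, a patch and any $\ell$ further vertices lie in a closed set of size at most $6\ell/\eta^2\le\eta R/8$. Hence all the products used below are in the domain of $\tilde E$, and Lemma 4.1(b) applies to them.

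**Positivity.** Put $\langle f,g\rangle=\tilde E[fg]$, and consider only node sets of size at most $\ell$. Let $\mathcal H_{\le w}$ be the span of the spaces $\mathcal F(B)$ with weight at most $w$, and define $\mathcal H_{<w}$ similarly. For a patch $A$, define $\mathcal H_{<w}(A)$ by also requiring $B\subseteq P(A)$.

We prove by induction on $w$ that the form is positive semidefinite on $\mathcal H_{\le w}$. The smallest space consists of the constants. For the inductive step, write

$$f=f_0+\sum_Bf_B,$$

where $f_0\in\mathcal H_{<w}$, $f_B\in\mathcal F(B)$, and each $B$ has weight $w$.

List all patches as $A_1,A_2,\ldots$, and assign each $B$ to the first patch with $B\subseteq P(A_j)$. Take the sum of the $f_B$ assigned to $A_j$, and subtract its orthogonal projection onto $\mathcal H_{<w}(A_j)$ under the probability measure $\nu_{P(A_j)}$. Call the remainder $y_j$. Then

$$f=f_0'+\sum_jy_j,\qquad f_0'\in\mathcal H_{<w},\qquad \langle y_j,y_j\rangle\ge0.$$

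Lemma 4.1(b) shows that $y_j$ is orthogonal to all of $\mathcal H_{<w}$. It also shows that $y_j$ is orthogonal to $\mathcal F(B)$ whenever $B$ has weight $w$ and $B\not\subseteq P(A_j)$. The second statement covers every $B$ assigned to a later patch. The decomposition is therefore orthogonal, and

$$\langle f,f\rangle=\langle f_0',f_0'\rangle+\sum_j\langle y_j,y_j\rangle\ge0.$$

A function of $\ell$ coordinates of $x$ lies in $\mathcal F(B)$, where $B$ consists of their top nodes. We have thus obtained a pseudo-distribution of order $\ell$.

**Moments.** Let $A$ be one of the nonempty sets in Lemma 3.2(c). Delete the nodes of $P(A)$ not over $A$, in decreasing order of distance from $A$. By Lemma 3.2(b), each is removable when its turn comes. Thus the states over $A$ have the law (3) for just the nodes over $A$.

For a single vertex or a distant pair, there are no wires between these nodes, so the states are independent Bernoulli$(p)$ variables. This gives the independence claim and the first two identities in (7).

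For an edge $uv$, there is one node at each level. These nodes form a chain, and (3) is a Markov law along it. Consecutive wires are independent, so states whose levels differ by at least two are independent. Correlations multiply along a binary Markov chain, so

$$\mathrm{corr}\big(s_{(v,t)},s_{(u,t+1)}\big)=(1-p)\rho_{uv}.$$

There are $T_u$ such pairs, and $T_v$ pairs with the roles reversed. Therefore

$$\tilde Ex_ux_v=\kappa+\frac{(1-\kappa)(1-p)}T\,(T_u\rho_{uv}+T_v\rho_{vu})=\kappa+\gamma_{uv}+\gamma_{vu}.$$

This completes the proof. ∎

## 5 Randomly sampled matrices

Fix $K\ge1$ and $0<\varepsilon<1/2$. We make the following assumptions as $n\to\infty$.

- The dimensions satisfy $m\le n\le Km$.
- Each entry belongs to $D$ independently with probability $q$. The mean column degree $d=nq$ satisfies $d/\log n\to\infty$ and $d=n^{o(1)}$.
- The noise variables $\xi_{ui}$ are i.i.d., symmetric and independent of $D$, with $E\xi_{ui}^2=1$ and $|\xi_{ui}|\le K$.
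- The SOS degree satisfies $2\le k\le n/d^{c_0/\varepsilon}$, where $c_0$ is a sufficiently large absolute constant.

Let $\Pi_D$ set all entries outside $D$ to zero, and write

$$Q=\Pi_D\xi,\qquad N=nmq,\qquad \Lambda=\sqrt{nq}+\sqrt{mq}.$$

All conclusions in this section hold with probability tending to one. Implicit constants may depend on $\varepsilon$ and $K$.

By Chernoff bounds, all row and column degrees are at most $2d$. The squared row and column norms of $Q$ are uniformly $(1+o(1))mq$ and $(1+o(1))nq$. In particular, $\|Q\|_F^2=(1+o(1))N$.

We first show that the relaxation can reproduce the noise cheaply, up to a constant offset.

**Proposition 5.1.** *There is a constant $\mu_0=\mu_0(\varepsilon,K)$ such that, for some matrix $W_0$ and some $0\le\mu_1\le\mu_0$,*

$$\|W_0\|_{(k)}\le\frac N{(1-\varepsilon/2)\Lambda},\qquad \big\|\Pi_D(W_0-\mu_1\mathbf1\mathbf1^T)-Q\big\|_F^2=o(N).$$

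*Proof.* Use the constants $T,\eta,c$ of Theorem 4.2 for $\varepsilon/2$, and put $R=n/d^{1+4/\eta}$.

**Local sparsity.** View $D$ as a bipartite graph. For $s\le R$, the expected number of $s$-vertex sets with at least $(1+\eta/2)s$ edges is at most

$$\Big(\frac{2en}s\Big)^s\Big(\frac{sd}n\Big)^{(1+\eta/2)s}\le\Big(\frac{2e}d\Big)^s.$$

The sum over $s$ tends to zero. This gives the required sparsity for sets of size between $4/\eta$ and $R$.

Now delete every vertex on a cycle of length less than $4/\eta$. The expected number of deleted vertices is $O(d^{4/\eta})=o(n)$, so only $o(N)$ observations are lost. Sets of size less than $4/\eta$ induce forests in the remaining graph $H$. Thus $H$ is $(\eta,R)$-sparse.

**Correlations.** For a retained observation $(u,i)$, put

$$\gamma_{ui}=\frac{(1-\varepsilon/2)\xi_{ui}}{\sqrt{mq}},\qquad \gamma_{iu}=\frac{(1-\varepsilon/2)\xi_{ui}}{\sqrt{nq}},\qquad \kappa=\frac{K^{3/2}}{c\sqrt d}.$$

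Set $g=\lceil d^{3/\eta}\rceil$ and $\ell=2gk$. Since $1/\eta=O(1/\varepsilon)$ with an absolute constant, a suitable $c_0$ ensures $\ell\le\eta^3R/48$ for large $n$. Theorem 4.2 gives

$$\tilde Ex_ux_i=\kappa+\omega\xi_{ui},\qquad \omega=\frac{(1-\varepsilon/2)\Lambda}{q\sqrt{nm}}\ge\frac1{\sqrt d}. \tag{8}$$

**Exact normalization.** The sphere constraints in (2) must hold exactly. Partition each side of $H$ into groups of size between $g$ and $2g$. Let $\bar x$ and $\hat\sigma$ be the empirical mean and standard deviation within a group. Call its configuration *typical* if these are within $d^{-2}$ of $\sqrt\kappa$ and $\sqrt{1-\kappa}$.

The coordinates are $O(d^{1/4})$, and each is pairwise independent of all but $(2d)^{2/\eta}$ coordinates. Chebyshev's inequality, applied to the first two empirical moments, shows that a given group is typical with probability at least $1-d^{-4}$.

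For a typical configuration, define

$$x_v'=\zeta+\sqrt{1-\zeta^2}\,\frac{x_v-\bar x}{\hat\sigma},\qquad \zeta=\sqrt\kappa+\frac1d.$$

Then $x_v'\ge d^{-1}-O(d^{-2})\ge0$. The coefficient of $x_v$ is $1+O(\sqrt\kappa/d)$, so $|x_v'-x_v|=O(1/d)$. For an atypical configuration, first substitute a fixed typical one and then use the same formula.

It follows that $\tilde E(x_v'-x_v)^2=O(d^{-2})$. By Cauchy–Schwarz on any two groups, replacing $x$ by $x'$ changes (8) by $O(1/d)$.

In every group, $x'$ has mean $\zeta$ and mean square one for all configurations. Let $n'$ and $m'$ be the numbers of retained rows and columns. Put $a_u=x_u'/\sqrt{n'}$ and $b_i=x_i'/\sqrt{m'}$, with zeros on deleted vertices. Then $a,b\ge0$ and $\|a\|=\|b\|=1$ identically.

Each new coordinate depends on at most $2g$ old coordinates. Writing $hf^2=(\sqrt h\,f)^2$ therefore proves (2) at degree $k$. Finally, take

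$$W_0=\frac{\sqrt{n'm'}}\omega\,\tilde E[ab^T],\qquad \mu_1=\frac\kappa\omega\le\mu_0:=\frac{K^{3/2}}c.$$

The norm bound follows from (8). On retained observations, $(W_0)_{ui}=\mu_1+\xi_{ui}+O(d^{-1/2})$. The other $o(N)$ observations each contribute a bounded error. ∎

We can now compare the exact and relaxed separation problems.

**Theorem 5.2.** *Under the assumptions of this section,*

$$\sigma_+(Q)\le(1+o(1))\frac\Lambda{\sqrt2},\qquad (1-\varepsilon)\|Q\|\le\sigma_k(Q)\le\|Q\|=(1+o(1))\Lambda.$$

*Proof.* The sum of the entries of $Q$ is $o(N)$. Proposition 5.1 thus gives $\mathrm{tr}(Q^TW_0)=(1+o(1))N$, and hence

$$\sigma_k(Q)\ge(1-\varepsilon/2-o(1))\Lambda. \tag{9}$$

For the upper bounds, we use the following result of Bandeira and van Handel [2, Theorem 3.1 and Corollary 3.2]. Let $X$ have fixed entry magnitudes at most $K$, independent uniform signs, and dimensions at most $n$. If its maximum row and column norms are $r_1$ and $r_2$, then for $0<\delta\le1/2$,

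$$E\|X\|\le(1+\delta)(r_1+r_2)+O_\delta\big(K\sqrt{\log n}\big).$$

By Talagrand's inequality [17], $\|X\|$ has variance $O(K^2)$.

Conditioning on the magnitudes of $Q$ gives $\|Q\|\le(1+o(1))\Lambda$. Since (9) holds with $k=2$ for every fixed $\varepsilon$, this is an asymptotic equality. Similarly, if $S$ and $S'$ are independent uniformly random sets of rows and columns, then

$$\|Q_{S,S'}\|\le(1+o(1))\Lambda/\sqrt2.$$

It remains to prove, for $t>0$, that

$$P(\sigma_+(Q)>t)\le2P(\|Q_{S,S'}\|>t). \tag{10}$$

We count sign patterns, in the style of Wendel [18]. The law of $Q$ is invariant under row and column sign changes, so it suffices to prove (10) for a fixed matrix $Q^0$ with uniformly random row and column signs.

Assume first that every nonempty submatrix of $Q^0$ has a simple top singular value, and that its top singular vectors $a,b$, padded with zeros, make all entries of $Q^0b$ and $(Q^0)^Ta$ nonzero. Almost every matrix has this property.

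Each sign pattern specifies an orthant over which we maximize $a^TQ^0b$. Suppose the maximum exceeds $t$, and let $S,S'$ be the supports of a maximizer. It is a local maximum over unit vectors supported on $S,S'$, so it is a top singular pair of $Q^0_{S,S'}$. The supports thus determine it up to a common sign.

The maximizer in turn determines the orthant. On the supports, we read off the signs of $a$ and $b$. Outside them, first-order optimality forces the signs opposite to those of $Q^0b$ and $(Q^0)^Ta$. Each pair $(S,S')$ with $\|Q^0_{S,S'}\|>t$ therefore accounts for at most two of the $2^{n+m}$ orthants. This proves (10) for almost every $Q^0$, and continuity of both functions extends it to all $Q^0$. ∎

The lower bound also applies to the hierarchy used in [7, 15]. At level $r$, that hierarchy certifies $\sigma_+(Q)\le\lambda$ by writing

$$\Big(\sum_ua_u+\sum_ib_i\Big)^r\big(\lambda\|a\|^2+\lambda\|b\|^2-2a^TQb\big)$$

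as a sum of squares of polynomials in the square roots of the coordinates. In our construction the first factor is a positive constant. For $r+2\le k$, applying $\tilde E$ forces $\lambda\ge\tilde E[a^TQb]\ge(1-\varepsilon)\|Q\|$.

We now turn to the full completion problem. Let $J_+$ be the optimal value of (1). Define $J_k$ and $J_*$ by replacing its regularizer with $\|W\|_{(k)}$ and $\|W\|_*$. Put $\psi(\theta)=\theta-\theta^2/2$.

**Theorem 5.3.** *In addition to the assumptions of this section, let*

$$Y=M+\mu\mathbf1\mathbf1^T+\xi,$$

*where $M$ is deterministic, $\|M\|_+\le K\sqrt{nm}$, and $\mu\ge\mu_0(\varepsilon,K)$ is fixed. Let $\lambda=\theta\Lambda$ for a fixed $\theta\in(0,1]$. Then*

$$\psi(\theta)-o(1)\le\frac{J_*}N\le\frac{J_k}N\le\psi(\theta)+\varepsilon,\qquad \frac{J_+}N\ge\psi\big(\min\{1,\sqrt2\,\theta\}\big)-o(1).$$

*Every minimizer $W$ of the trace norm problem or of the degree $k$ problem satisfies*

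$$\|\Pi_D(Y-W)-\theta Q\|_F^2\le\varepsilon N.$$

*If $\theta\ge1/\sqrt2$, every minimizer of the exact problem (1) satisfies $\|\Pi_D(Y-W)-Q\|_F^2=o(N)$.*

*Proof.* Write $M'=M+\mu\mathbf1\mathbf1^T$. Since $\|M'\|_F=O(\sqrt{nm})$, the variable $\mathrm{tr}(Q^TM')$ has mean zero and variance $O(N)$. Thus $\mathrm{tr}(Q^TY)=(1+o(1))N$.

Let $F$ be any of the three objectives. Suppose that $0\le t\le1$ and that $t\,\mathrm{tr}(Q^TW)$ is at most the regularization term of $F$ for every $W$. Completing the square gives

$$F(W)\ge\frac12\|\Pi_D(Y-W)-tQ\|_F^2+(\psi(t)-o(1))N. \tag{11}$$

By Theorem 5.2, we can take $t=\theta-o(1)$ for the trace norm and degree $k$ problems. For the exact problem, we can take $t=\min\{1,\sqrt2\,\theta\}-o(1)$. This proves the lower bounds.

For the upper bound, use

$$W=M+\big(\mu-(1-\theta)\mu_1\big)\mathbf1\mathbf1^T+(1-\theta)W_0.$$

Its residual is $\theta Q$ up to squared error $o(N)$. The coefficient of $\mathbf1\mathbf1^T$ is non-negative, so the first two terms cost $O(\lambda\sqrt{nm})=o(N)$ in regularization. Therefore

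$$\frac{J_k}N\le\frac{\theta^2}2+\frac{\theta(1-\theta)}{1-\varepsilon/2}+o(1)\le\psi(\theta)+\frac\varepsilon6+o(1).$$

Together with $J_*\le J_k$ and (11), this proves the first residual bound. Finally, $W=M'$ gives $J_+\le(1/2+o(1))N$. If $\theta\ge1/\sqrt2$, then (11) with $t=1-o(1)$ proves the last claim. ∎

## 6 Discussion

In the setting of Theorem 5.3, the completely positive formulation of [19] has a definite advantage over the trace norm. For $1/\sqrt2\le\theta<1$, it leaves essentially all of the noise in the residual, whereas the trace norm fits a fraction $1-\theta$ of it. SOS relaxations of degree $n/d^{O(1/\varepsilon)}$ lose this advantage, up to an error controlled by $\varepsilon$. The obstruction comes from the observation pattern: Theorem 4.2 needs only local sparsity, and the prescribed correlations may have arbitrary signs.

These are lower bounds for SOS relaxations, not for all algorithms. Theorem 5.3 concerns the objective and the observed entries, and makes no claim about prediction error on unobserved entries. Some positivity assumption on the ratings is necessary there, because every relaxed solution is entrywise non-negative, but we have not determined the smallest sufficient offset. Finally, our argument depends on local sparsity and does not settle the dense Gaussian question of [1].
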